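\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lam}{\lambda}
\newcommand{\dl}{\delta}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\sg}{\sigma}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp limits of stacked momentum in two-phase optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-phase optimizers such as DiLoCo run one momentum method inside another. A recent analysis by Agarwala suggests that the outer momentum can speed up slow eigenmodes while sparing fast ones. We determine how large this benefit can be in deterministic linear regression. We ask one set of hyperparameters to give every eigenvalue $\lam\in[1/\kappa,1]$ its accelerated rate $\sqrt\lam$, up to a slowdown factor. The smallest possible slowdown is $\Theta(\kappa^{1/6})$ with one momentum loop, $\Theta(\kappa^{1/10})$ with two, and $\Theta(\kappa^{1/(4p+2)})$ with $p$. The lower bounds hold for all learning rates, momenta and sync times. With two loops, the optimum is attained by Nesterov momentum in both, and it requires an outer learning rate exponentially close to a critical value. We also show that the two-phase structure is essential: every time-invariant linear optimizer, with any number of buffers, is polynomially slower than this method on some eigenmode.
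\end{abstract}

\section{Introduction}

Lookahead \cite{zhang}, DiLoCo \cite{diloco} and SNOO \cite{snoo} share one design. An inner optimizer runs for $S$ steps, and an outer optimizer treats the resulting displacement as a gradient. The most successful versions use momentum in both places, with Nesterov momentum on the outside.

Agarwala \cite{agarwala} studied this design in linear regression under the name Super Lookahead (SLA). In that analysis the outer loop sees an effective spectrum produced by the inner loop, as it does in \cite{ck,cr}. At one critical outer learning rate, outer Nesterov momentum helps slow modes without stalling fast ones. Two questions remain. How much better than a \emph{tuned} single momentum can SLA be? And, as an appendix of \cite{agarwala} asks, can an optimizer without the two-phase structure behave in the same way?

The usual worst-case rate cannot answer these questions. If the spectrum is only known to lie in $[\mu,1]$, then heavy ball momentum tuned to $\mu$ has rate about $2\sqrt\mu$. Neither extra memory \cite{ups} nor periodic coefficients \cite{wu} improve on it. However, that tuning holds \emph{every} mode to the rate of the slowest one. We therefore compare the rate of each mode $\lam$ with $\sqrt\lam$. This is also the natural comparison when $\mu$ is unknown.

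We prove the following:
\begin{itemize}
\item The best slowdown of $p$ nested momentum loops on $[1/\kappa,1]$ is $\Theta(\kappa^{1/(4p+2)})$. For SLA it is $\Theta(\kappa^{1/10})$, whether the inner momentum is reset or carried between cycles.
\item With resets, each of the four combinations of heavy ball and Nesterov momentum has its own exponent. An outer heavy ball loop never improves the exponent of the inner loop.
\item The critical outer learning rate of \cite{agarwala} is necessary for the optimal exponent.
\item Every time-invariant linear optimizer loses a factor $\Omega(\sqrt{S/\log S})$ to the optimal SLA on some mode.
\end{itemize}

Other work on outer momentum proves acceleration in the number of rounds with inner SGD \cite{khaled}, studies restarts of the outer buffer \cite{topollai}, and characterizes mean-square stability \cite{sharma}. Nesting Lookahead was proposed in \cite{multilayer}, and combining several momentum timescales in \cite{aggmo}. Arjevani and Shamir \cite{as} study lower bounds for methods with no information about $\mu$; here a floor $1/\kappa$ is known. None of these works determines the exponents for stacked momentum. Our lower bounds use the classical inequalities of Chebyshev and Markov \cite{rivlin}. The last result also borrows the slit-plane viewpoint of gain margin theory \cite{tannenbaum,ups,wu}.

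\section{Basics of stacked momentum}

We use the full-batch linear regression model of \cite{agarwala}, with eigenvalues normalized to lie in $(0,1]$. Eigenmodes evolve independently, so we follow the residual $z$ in a mode with eigenvalue $\lam$.

A \emph{momentum loop} has a learning rate $\eta>0$, a momentum $\beta=1-\dl\in[0,1)$ and a style $\sg$. We write $\sg=0$ for EMA (heavy ball) and $\sg=1$ for Nesterov. Let $h=\eta\dl$ be the step size in traditional units, and let $y=h\lam$. With $k$ equal to $\eta$ times the momentum buffer, one step multiplies $(z,k)^\top$ by
\begin{equation}
M(y)=\begin{pmatrix}1-(1+\sg\beta)y&-\beta^{1+\sg}\\ y&\beta\end{pmatrix}.
\end{equation}
Its eigenvalues $\om_\pm=1-s_\pm$ satisfy
\begin{equation}
s_++s_-=\dl+(1+\sg\beta)y,\qquad s_+s_-=y,\qquad \om_+\om_-=\beta(1-\sg y).
\label{eq:roots}
\end{equation}

A \emph{$1$-stack} is a single loop. Its convergence rate is $r(\lam)=-\log\rho(M(h\lam))$, where $\rho$ is the spectral radius. A \emph{$p$-stack} runs an inner loop for $S\ge1$ steps from a zero buffer, and passes the pseudo-gradient to a $(p-1)$-stack. If that outer stack has rate function $R$, then the rate per gradient evaluation is
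\begin{equation}
r(\lam)=\frac1S R(e(\lam)),\qquad e=1-F_{11},\qquad F=M(h\lam)^S.
\end{equation}
Every loop has its own hyperparameters.

A $2$-stack is the two-dimensional reduction of SLA analyzed in \cite{agarwala}, and we call it \emph{reset SLA}. In \emph{carried SLA}, the inner buffer is kept between cycles. Its rate is $-S^{-1}\log\rho(W)$, where $W$ is the cycle matrix in Equation \ref{eq:W}. For both variants a subscript $o$ marks the outer loop. The outer learning rate is $\nu$, so $h_o=\nu(1-\beta_o)$. The critical value of \cite{agarwala} is $h_o=1$.

We call an optimizer \emph{$C$-uniform on $[1/\kappa,1]$} if
\begin{equation}
r(\lam)\ge\sqrt\lam/C\qquad\text{for all }\lam\in[1/\kappa,1].
\end{equation}
Equivalently, for all $\mu\in[1/\kappa,1]$ at once, its worst-case rate on $[\mu,1]$ is at least $\sqrt\mu/C$. The \emph{range} $\kappa(C)$ of a family of optimizers is the supremum of the $\kappa$ for which some member is $C$-uniform. A range of order $C^a$ corresponds to a best slowdown of order $\kappa^{1/a}$.

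Throughout, $C\ge2$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend at most on $p$. The letters $c$ and $K$ denote small and large constants of the same kind.

\section{The limits of dual momentum}

\subsection{Each loop extends the range by four powers}

Our main result gives the range at every depth.

\begin{theorem}\label{thm:depth}
Fix $p\ge1$. For all sufficiently large $C$, the family of all $p$-stacks has range
\[
\kappa(C)\asymp C^{4p+2}.
\]
This order is attained by using Nesterov momentum in every loop, with
\begin{equation}
h=1,\qquad \beta=1-\dl,\qquad S=\lceil K_2/\dl\rceil,
\label{eq:tuning}
\end{equation}
where $K_2$ is an absolute constant and $\dl\asymp C^{-2}$.
\end{theorem}

The construction is in Appendix \ref{app:con} and the matching bound is in Appendix \ref{app:low}. The mechanism can be read off the rate curve. One Nesterov loop has rate at least of order $\min(\lam/\dl,\dl+\lam)$. This curve reaches order $\sqrt\lam$ at $\lam=1$ and at $\lam=\dl^2$, and it sags by a factor $\sqrt\dl$ in between. With two loops and the tuning \eqref{eq:tuning}, both variants of SLA satisfy
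\begin{equation}
r(\lam)\gtrsim\Psi(\lam)\equiv\min\left(\frac{\lam}{\dl^2},\ \dl^2+\frac\lam\dl,\ \dl+\lam\right),\qquad 0<\lam\le1,
\label{eq:profile}
\end{equation}
for all small $\dl$. The two old peaks survive, and a third appears at $\lam=\dl^4$. Each further loop adds another.

For the converse we remove one loop at a time. If the inner cycle is short, Markov's inequality limits how much it can compress the spectrum. If it is long, the effective eigenvalues of the fast modes must agree to exponential precision. That forces strong damping in the inner loop, which again limits the compression.

\subsection{Momentum style and the outer learning rate}

The same argument identifies the design choices that matter.

\begin{theorem}\label{thm:sla}
The following hold for all sufficiently large $C$.
\begin{enumerate}
\item[(i)] The range of reset SLA has the following order for each pair of styles.
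\begin{center}
\begin{tabular}{lcc}
\toprule
& outer EMA & outer Nesterov\\
\midrule
inner EMA & $C^4$ & $C^8$\\
inner Nesterov & $C^6$ & $C^{10}$\\
\bottomrule
\end{tabular}
\end{center}
\item[(ii)] Carried SLA, with any choice of styles allowed, has range $\asymp C^{10}$. The tuning \eqref{eq:tuning} attains it.
\item[(iii)] Let $0<\xi\le1$. In either variant, the tunings with $|\nu(1-\beta_o)-1|\ge\xi$ have range $\lesssim C^8\log^2(8/\xi)$.
\end{enumerate}
\end{theorem}

The proof is also in Appendices \ref{app:con} and \ref{app:low}. A single EMA loop has range $\asymp C^4$ and a single Nesterov loop has range $\asymp C^6$. So with resets, an outer EMA loop gains only a constant factor, while an outer Nesterov loop gains $C^4$. By part (iii), a range of order $C^{10}$ requires $|h_o-1|\le 8e^{-cC}$.

\subsection{SLA cannot be reduced to one phase}

A \emph{time-invariant optimizer} queries gradients $g$ at the points
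\begin{equation}
\theta_t=\theta_0-\sum_{j<t}b_{t-j}\,g(\theta_j),
\label{eq:lti}
\end{equation}
where $b(w)=\sum_{n\ge1}b_nw^n$ is any real rational function. This allows any finite number of linear buffers with constant coefficients, and it includes GPA \cite{gpa}. We define its rate by $e^{-r(\lam)}=\limsup_t|z_t/z_0|^{1/t}$. The rate given by the spectral radius of an implementation, with or without weight averaging, is no larger.

\begin{theorem}\label{thm:lti}
Let $r_{\rm SLA}$ be the rate of either variant of SLA, with Nesterov momentum in both loops, the tuning \eqref{eq:tuning} and $\dl$ small. Let $G\ge2$. If a time-invariant optimizer has $r(\lam)\ge r_{\rm SLA}(\lam)/G$ for all $\lam\in[\dl^4,1]$, then
\[
G^2\log G\gtrsim S.
\]
\end{theorem}

The proof is in Appendix \ref{app:lti}. Weight averaging and GPA were compared with SLA individually in \cite{agarwala}. Theorem \ref{thm:lti} gives a quantitative separation from the whole class \eqref{eq:lti}.

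\section{Discussion}

On an interval of eigenvalues, a second momentum loop cannot improve the tuned worst-case rate. What it can do is bring many more curvature scales close to their accelerated rates at once. We found the exact order of this gain. It is attained by the design singled out in \cite{agarwala}, and no other tuning of the loops improves on it by more than a constant.

Our results concern asymptotic rates in the deterministic setting, with hyperparameters fixed in advance. They do not constrain methods that adapt to the observed gradients, such as conjugate gradients. A slow mode can also start with a small amplitude, so finite-time comparisons need a separate analysis. We did not optimize the constants or their dependence on $p$. For carried momentum we determined only the best exponent with two loops. The other pairs of styles, deeper carried stacks and minibatch noise are left open.

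\appendix

\section{Deterministic dynamics of the loops}

\subsection{One loop}

\begin{lemma}\label{lem:one}
If $\rho=\rho(M(y))<1$, then $0<y\le4$ and $1-\rho\le\min(2y/\dl,\ \dl+\sg y)$. A single loop that is $C$-uniform on $[\eps,1]$ satisfies $1/\eps\lesssim C^2/\dl^2$ and $1/\eps\lesssim C^{4+2\sg}$.
\end{lemma}

\begin{proof}
We have $\re s_\pm\ge1-\rho$ and $|s_\pm|\le2$. By \eqref{eq:roots}, $0<y\le4$ and
\[
\dl/y\le 1/s_++1/s_-\le2/(1-\rho),\qquad 1-\rho\le1-\rho^2\le1-\om_+\om_-\le\dl+\sg y.
\]
A $C$-uniform loop thus has $h\le4$, and it has $1-\rho\ge\sqrt\lam/(2C)$ on $[\eps,1]$. The first bound at $\lam=\eps$ gives $1/\eps\lesssim C^2/\dl^2$. Now let $\lam=cC^{-2\sg}$. If $\lam<\eps$ we are done. Otherwise the second bound gives $\dl\gtrsim C^{-1-\sg}$.
\end{proof}

\subsection{One inner cycle}

Let $L=h\min(S^2,S/\dl)$. We write $E(\lam)=e(\lam)$ for stacks and $E(\lam)=\det(I-F)$ for carried SLA.

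\begin{lemma}\label{lem:cycle}
There are absolute constants $c_0,K_0$ such that the following hold for both definitions of $E$. Here $\lam>0$ and $y=h\lam$.
\begin{enumerate}
\item[(a)] If $L\lam\le c_0$, then $e\asymp E\asymp L\lam$ and $F_{22}=\beta^S+O(L\lam)$. If $S\ge2$ and $\beta^S\ge1/2$, then $|dF_{22}/d\lam|\gtrsim hS^2$ at $\lam=0$.
\item[(b)] If $y\le c_0\dl^2$, then $0\le\om_-<\om_+$ and
\[
e^{-2y/\dl}\le\om_+\le e^{-y/(2\dl)},\qquad F_{11}=\om_+^S\,(1+O(y/\dl^2)),\qquad \tfrac12\om_+^S\le1-E\le2\om_+^S.
\]
\item[(c)] If $K_0(\dl^2+S^{-2})\le y\le c_0$, then there are $\lam',\lam''\in[\lam,4\lam]$ with $E(\lam')\le1$ and $E(\lam'')\ge1+\exp(-S(\dl+4\sg y))$.
\item[(d)] If $y\ge K_0$ and $S\ge K_0$, then $|E(4\lam)|\ge2|E(\lam)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell_t=(1-\beta^t)/\dl\asymp\min(t,1/\dl)$. Unrolling the recursion gives
\begin{equation}
z_t=z_0-\beta^{1+\sg}\ell_tk_0-y\sum_{j<t}\ell_{t-j+\sg}\,z_j,\qquad
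k_t=\beta^tk_0+y\sum_{j<t}\beta^{t-1-j}z_j.
\label{eq:unroll}
\end{equation}
Put $m=\sum_{n=1}^S\ell_{n+\sg}\asymp S\ell_S$, so that $my\asymp L\lam$. If $my\le1/2$, induction gives $|z_t|\le2(|z_0|+\ell_S|k_0|)$ for $t\le S$. Substituting back into \eqref{eq:unroll},
\begin{align*}
1-F_{11}&=my\,(1+O(my)),& F_{12}&=-\ell_S\,(\beta^{1+\sg}+O(my)),\\
F_{21}&=y\ell_S\,(1+O(my)),& F_{22}&=\beta^S+O(my).
\end{align*}
Hence $\det(I-F)=y[m(1-\beta^S)+\beta^{1+\sg}\ell_S^2]+O(m^2y^2)$. The bracket is $\asymp m$: use its first term if $\beta^S\le1/2$ and its second term otherwise. Finally, at $\lam=0$ we have $dF_{22}/d\lam=-h\beta^{1+\sg}\sum_{j<S}\beta^{S-1-j}\ell_j$, which gives the last claim.

(b) By \eqref{eq:roots} the roots are real, with $s_+=(y/\dl)(1+O(y/\dl^2))$ and $s_-=\dl(1+O(y/\dl^2))$. Also $\om_+\om_-\ge0$. For distinct eigenvalues,
\begin{equation}
F_{11}=\alpha\om_+^S+(1-\alpha)\om_-^S,\qquad \alpha=\frac{\om_+-\beta}{\om_+-\om_-},\qquad \det(I-F)=(1-\om_+^S)(1-\om_-^S).
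\label{eq:modes}
\end{equation}
Here $\alpha=1+O(y/\dl^2)$, and the claims follow.

(c) For $u\in[y,4y]$ the eigenvalues of $M(u)$ are nonreal, say $\varrho e^{\pm i\vartheta}$. By \eqref{eq:roots}, $\varrho^2=\beta(1-\sg u)$ and $u=(1-\varrho)^2+4\varrho\sin^2(\vartheta/2)$. Since $1-\varrho\le\dl+u$, we get $\vartheta/\sqrt u\in[0.9,1.1]$. So $S\vartheta$ increases by at least $0.7S\sqrt y\ge2\pi$ across the interval, and it meets an even and an odd multiple of $\pi$. At those points $F=\varrho^SI$ and $F=-\varrho^SI$ respectively. It remains to note that $\varrho\ge\exp(-\dl-4\sg y)$.

(d) By \eqref{eq:roots}, $\om_-=-(1+\sg\beta)y+O(1)$ and $|\om_+|\le0.6$. Then $\alpha=O(1/y)$, so \eqref{eq:modes} gives $|E|\asymp|\om_-|^S$. Replacing $y$ by $4y$ at least triples $|\om_-|$.
\end{proof}

\subsection{Carried SLA}

Let $a=(1+\sg_o\beta_o)h_o$. The pseudo-gradient is $ez-F_{12}k$. So one cycle acts on the residual, the inner buffer and the outer buffer by
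\begin{equation}
W=\begin{pmatrix}1-ae&aF_{12}&-\beta_o^{1+\sg_o}\\ F_{21}&F_{22}&0\\ h_oe&-h_oF_{12}&\beta_o\end{pmatrix}.
\label{eq:W}
\end{equation}
This is the four-dimensional system of \cite{agarwala} without the duplicate copy of $z$. Let $s_1,s_2,s_3$ be the eigenvalues of $I-W$, and let $g=1-F_{22}$. Summing principal minors gives
\begin{equation}
A\equiv\sum_is_i=\dl_o+g+ae,\qquad
B\equiv\sum_{i<j}s_is_j=\dl_og+aE+h_oe,\qquad
D\equiv s_1s_2s_3=h_oE.
\label{eq:ABD}
\end{equation}
These are polynomials in $\lam$ of degree at most $S$, because $E=1-\operatorname{tr}F+\beta^S(1-\sg y)^S$.

\section{Constructions}\label{app:con}

\subsection{A loop with unit step}

Let $X_0=[0,1]$, $X_1=[-1/100,1]$ and $\psi(t)=\min(t/\dl,\dl+\sg t)$. We read $\sg t$ as $0$ when $\sg=0$, even if $t=\infty$.

\begin{lemma}\label{lem:unit}
There is an absolute $c>0$ such that the following holds whenever $K_2$ is large enough and $\dl$ is small enough. Let $h=1$, $S\ge K_2/\dl$, $x=1-\lam\in X_\sg$ and $t=-\log|x|$. Then
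\[
\rho(M(\lam))\le e^{-c\psi(t)},\qquad |F_{11}|\le e^{-cS\psi(t)},\qquad F_{11}\in X_1.
\]
If $\lam\ge c_0\dl^2$, then also $|F_{22}|\le e^{-cS\psi(t)}$.
\end{lemma}

\begin{proof}
If $\lam<c_0\dl^2$, then $\psi(t)\asymp\lam/\dl$. Lemma \ref{lem:cycle}(b) bounds $\rho$ and gives
\[
0<F_{11}\le\exp\bigl(O(\lam/\dl^2)-S\lam/(2\dl)\bigr)\le\exp(-S\lam/(4\dl)).
\]

Now let $\lam\ge c_0\dl^2$, so that $\psi(t)\asymp\dl+\sg t\ge\dl+\sg\lam$. We bound $\rho$ in three cases.
\begin{itemize}
\item If the eigenvalues are nonreal, then $\rho^2=\beta(1-\sg\lam)\le e^{-\dl-\sg t}$.
\item If $\sg=1$ and $x\le0$, then $\rho\le2|x|+\sqrt{|x|}\le|x|^{1/4}$, and $t\ge4$.
\item In the remaining real case the discriminant forces $\lam\le\dl^2$. Both eigenvalues are nonnegative, and $s_\pm\ge\lam/(\dl+2\lam)\gtrsim\dl\gtrsim\psi(t)$.
\end{itemize}

For the powers, write $F=\om_+^SI+U(M-\om_+I)$ with $U=\sum_{j<S}\om_+^j\om_-^{S-1-j}$. The diagonal entries of $M-\om_+I$ are $\om_--\beta$ and $\beta-\om_+$. They are $O(\sqrt\lam)$ by \eqref{eq:roots}. If $\dl+\sg\lam\le\sqrt\lam/4$, then $|\om_+-\om_-|\ge\sqrt\lam$, and so $|U|\le2\rho^S/\sqrt\lam$. Otherwise $\sqrt\lam\lesssim\psi(t)$, and we use $|U|\le S\rho^{S-1}$. For finite $\psi(t)$, both cases give
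\[
|F_{11}|,\ |F_{22}|\lesssim(1+S\psi(t))\,\rho^{S-1}.
\]
Since $S\psi(t)\gtrsim K_2$, decreasing $c$ absorbs the prefactor, and the resulting bound is below $1/100$. If $\psi(t)=\infty$, then $M$ is nilpotent and $F=0$.
\end{proof}

We take $K_2\ge1/c$ from now on.

\subsection{Stacks}

Use Nesterov momentum and the tuning \eqref{eq:tuning} in all $p$ loops. Let $1-x_j$ be the effective eigenvalue after $j$ loops, and let $t_j=-\log|x_j|$. Then $t_0\ge\lam$. Lemma \ref{lem:unit} gives $x_j\in X_1$ and
\[
t_j\ge\Phi(t_{j-1}),\qquad \Phi(t)\equiv\min(t/\dl^2,\ 1+t/\dl).
\]
The function $\Phi$ is increasing. Applying the bound on $\rho$ to the outermost loop gives $r(\lam)\gtrsim\dl^p\Phi^{\circ p}(\lam)$. For $p=2$ this implies \eqref{eq:profile}.

We claim that $\dl^p\Phi^{\circ p}(\lam)\ge\sqrt{\dl\lam}$ for $\lam\ge\dl^{2p+1}$. If $\lam\ge\dl^3$, this follows from $\dl\Phi(\lam)\ge\sqrt{\dl\lam}$ and $\Phi(t)\ge t/\dl$. If $\lam<\dl^3$, then $\Phi(\lam)=\lam/\dl^2\ge\dl^{2p-1}$, and the claim follows by induction on $p$. Taking $\dl=KC^{-2}$ gives range $\gtrsim C^{4p+2}$.

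The other entries of the table are attained as follows. In each case Lemma \ref{lem:unit} supplies the rate.
\begin{itemize}
\item \emph{EMA in both loops.} Take $S=1$ and $h=h_o=1$, which gives a single EMA loop. Then $r\gtrsim\min(\lam/\dl_o,\dl_o)\ge\dl_o\sqrt\lam$ on $[\dl_o^4,1]$.
\item \emph{Inner Nesterov, outer EMA.} Take \eqref{eq:tuning} inside, with $\beta_o=0$ and $h_o=1$. Then $r=-S^{-1}\log|F_{11}|\gtrsim\sqrt{\dl\lam}$ on $[\dl^3,1]$.
\item \emph{Inner EMA, outer Nesterov.} Take \eqref{eq:tuning} inside, with $\dl_o=\dl^2$ and $h_o=1$. Then $t_1\ge u\equiv\min(\lam/\dl^2,1)$. So $r\gtrsim\dl\min(u/\dl^2,\dl^2+u)\ge\dl\sqrt\lam$ on $[\dl^8,1]$.
\end{itemize}

\subsection{Carried momentum}

We prove \eqref{eq:profile} for carried SLA. This gives range $\gtrsim C^{10}$, because $\Psi(\lam)\ge\sqrt{\dl\lam}$ on $[\dl^5,1]$. With the tuning \eqref{eq:tuning} and $\Delta=\det F$, the characteristic polynomial of $W$ is
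\[
\chi(\om)=\om^2(\om-F_{22})-\bigl((1+\beta)\om-\beta\bigr)(F_{11}\om-\Delta).
\]
If the lower coefficients of a monic cubic have modulus at most $u\le1$, then its roots have modulus at most $2u^{1/3}$. For $\lam\ge c_0\dl^2$, Lemma \ref{lem:unit} therefore gives $r\gtrsim\dl+\lam$.

Let $\lam<c_0\dl^2$ and put $x=S\lam/\dl$. It suffices to show that $-\log\rho(W)\gtrsim\min(x/\dl,\dl+x)$. By Lemma \ref{lem:cycle}(b), the lower coefficients of $\chi$ are $O(e^{-x/2})$. This settles the case $x\ge x_0$, for a large absolute $x_0$.

Suppose $x\le x_0$, and let $\gamma=\beta^S\le e^{-K_2}$. We have $\Delta=\gamma(1-\lam)^S=\gamma(1+O(x))$ and $\om_-^S=\Delta/\om_+^S=\gamma(1+O(x))$. Also $\lam/\dl^2\le x/K_2$ and $F_{22}=\om_+^S+\om_-^S-F_{11}$. For large $K_2$, Lemma \ref{lem:cycle}(b) gives
\[
F_{11}\asymp1,\qquad 1-F_{11}\asymp x,\qquad F_{22}=\gamma+O(x/K_2),\qquad\Delta=\gamma+O(x/K_2).
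\]
Thus the coefficients of $\chi$ are within $O(x/K_2)$ of those of
\[
(\om-\gamma)\bigl(\om^2-(1+\beta)F_{11}\om+\beta F_{11}\bigr).
\]
The quadratic factor is $\gtrsim1$ at $\om=\gamma$, so this root is simple and well separated. Hence $\chi$ has a real root $\gamma+O(x/K_2)$, of modulus below $1/2$. Its remaining quadratic factor is within $O(x/K_2)$ of the displayed one. The roots $\om_1,\om_2$ of that factor have positive sum and product, and
\[
1-\om_1\om_2\asymp\dl+x,\qquad(1-\om_1)(1-\om_2)\asymp x.
\]
If they are nonreal, then $1-|\om_i|\gtrsim\dl+x$. If they are real, adding the two estimates gives $(1-\om_1)+(1-\om_2)\asymp\dl+x$. Then $0<\om_i<1$ and $1-\om_i\gtrsim x/(\dl+x)\gtrsim\min(x/\dl,1)$. Either bound suffices. \qed

\section{Lower bounds on the slowdown}\label{app:low}

Consider a $p$-stack with $p\ge2$, or a carried SLA, that is $C$-uniform on $[\eps,1]$. Unmarked parameters belong to the innermost loop. Put $T=C^{1+\sg}$. For Theorem \ref{thm:sla}(iii), put $T=C\log(8/\xi)$ instead. In every case $T\ge C$.

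We use two classical facts about a real polynomial $f$ of degree at most $n$ \cite{rivlin}.
\begin{itemize}
\item \emph{Chebyshev.} If $f(0)=1$ and $0<u<v$, then $\max_{[u,v]}|f|\ge\bigl(\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u}\bigr)^n$.
\item \emph{Markov.} If $|f|\le1$ on $[\eps,1]$ and $\eps\le\min(1/2,n^{-2})$, then $|f'|\lesssim n^2$ on $[0,1]$. Indeed, the extremal growth of Chebyshev polynomials gives $|f|\lesssim1$ on $[0,1]$, and then Markov's inequality applies.
\end{itemize}

\subsection{Fast modes have nearly equal effective eigenvalues}

\begin{lemma}\label{lem:flat}
We have $E>0$ on $[\eps,1]$. Suppose $\lam\ge\eps$, $0<\zeta\le1$, and $E(\lam'')\ge(1+\zeta)E(\lam')$ for some $\lam',\lam''\in[\lam,1]$. Then
\[
S\sqrt\lam/C\le\log(16/\zeta).
\]
\end{lemma}

\begin{proof}
Let $q=\exp(-S\sqrt\lam/C)$. For either variant of SLA, \eqref{eq:roots} and \eqref{eq:ABD} give
\begin{equation}
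(1-q)^3\le h_oE\le(1+q)^3\qquad\text{on }[\lam,1].
\label{eq:pin}
\end{equation}

For a general stack, \eqref{eq:unroll} shows that each inner loop maps nonpositive eigenvalues to nonpositive effective eigenvalues. The outermost loop does not converge on these, by Lemma \ref{lem:one}. So $e([\lam,1])=[u,v]$ with $u>0$. After a whole number of its periods, totaling $n$ steps, the outer stack multiplies the residual by a polynomial in $e$ of degree at most $n$ with value $1$ at $0$. This polynomial is an entry of a power of a $2\times2$ matrix, so its maximum modulus on $[u,v]$ is at most $q^{n+o(n)}$. Chebyshev's bound gives $v/u\le((1+q)/(1-q))^2$.

In all cases $1+\zeta\le((1+q)/(1-q))^3$. The right side is at most $1+8q$ when $q\le1/16$. Hence $q\ge\zeta/16$.
\end{proof}

\subsection{Long cycles need strong damping}

\begin{lemma}\label{lem:long}
There is an absolute $K_1$ with the following property. If $S\ge K_1T$ and $\eps\le(K_1TC)^{-2}$, then
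\[
S^2/C^2\lesssim L\lesssim ST,\qquad S\dl\ge1,\qquad c_0/L\in[\eps,1].
\]
\end{lemma}

\begin{proof}
No implied constant in this proof depends on $K_1$, which is chosen last.

\emph{Step 1: $h\le4K_0$.} Otherwise Lemma \ref{lem:cycle}(d) gives $E(1)\ge2E(1/4)$. Lemma \ref{lem:flat} then gives $S\lesssim C$, a contradiction.

\emph{Step 2: the upper bound on $L$.} We claim that
\begin{equation}
\dl+1/S\gtrsim\min(1,C\sqrt h)/T.
\label{eq:damp}
\end{equation}
Let $\lam_1=c_1C^{-2\sg}$, or $\lam_1=c_1$ in the setting of part (iii). In both cases $\lam_1\ge c_1C^2/T^2\ge\eps$. By Step 1 we can choose the absolute constant $c_1\le1/4$ so that $hc_1\le c_0$ and $8h\sqrt{c_1}\le1$.

If $h\lam_1<K_0(\dl^2+S^{-2})$, then \eqref{eq:damp} is immediate. Otherwise Lemma \ref{lem:cycle}(c) applies at $\lam_1$. When $T=C^{1+\sg}$, Lemma \ref{lem:flat} gives
\[
\frac{S\sqrt{c_1}}{T}\le\log16+S\dl+4\sg Sh\lam_1\le\log16+S\dl+\frac{S\sqrt{c_1}}{2T},
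\]
which implies \eqref{eq:damp}. In the setting of part (iii), continuity gives a point of $[\lam_1,4\lam_1]$ with $E=1$. Then \eqref{eq:pin} gives $\xi\le7\exp(-S\sqrt{c_1}/C)$, which contradicts $S\ge K_1T$. This proves \eqref{eq:damp}. It follows that $L\le2Sh/(\dl+1/S)\lesssim ST$.

\emph{Step 3: the lower bound on $L$.} Let $\lam_2=\min(1,c_0/L)$. By Lemma \ref{lem:cycle}(a), $E(\lam_2)\ge2E(\lam_2/K)$ for an absolute $K$. Assume for now that $\lam_2/K\ge\eps$. Lemma \ref{lem:flat} gives $S\sqrt{\lam_2}\lesssim C$. This forces $\lam_2=c_0/L<1$ and $L\gtrsim S^2/C^2$. Since $L\le hS^2$, we get $h\gtrsim C^{-2}$. Now \eqref{eq:damp} gives $S\dl+1\gtrsim S/T\ge K_1$, so $S\dl\ge1$.

\emph{Step 4: the case $\lam_2/K<\eps$ is impossible.} In this case $L\eps\gtrsim1$, so $S\sqrt h\ge\sqrt L\gtrsim K_1TC$. Together with $S\ge K_1T$, this lets us drop the term $1/S$ from \eqref{eq:damp}. Hence $\dl\gtrsim\sqrt h/T$, which gives $h/\dl^2\lesssim T^2$ and $h/\dl\lesssim T$.

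Let $\lam_3=K'\eps$, with an absolute $K'\ge1$ such that $x\equiv Sh\lam_3/\dl\ge L\lam_3\ge2$. For large $K_1$ we have $8\lam_3\le1$ and $8h\lam_3\le c_0\dl^2$. Lemma \ref{lem:cycle}(b) gives $E(\lam_3)\le1$ and
\[
E(8\lam_3)-E(\lam_3)\ge\tfrac12e^{-2x}-2e^{-4x}\ge\tfrac14e^{-2x}.
\]
By Lemma \ref{lem:flat}, $S\sqrt{\lam_3}/C\lesssim x\lesssim ST\lam_3$. So $\eps\gtrsim(TC)^{-2}$, a contradiction for large $K_1$.
\end{proof}

Every bound on $1/\eps$ that we need is at least of order $T^2C^2$. We may therefore assume that $\eps T^2C^2$ is below any fixed small constant. Call the cycle \emph{short} if $S<K_1T$ and \emph{long} otherwise. Define
\[
\hat L=\begin{cases}S^2&\text{for short cycles,}\\ L&\text{for long cycles,}\end{cases}
\qquad \hat C=\frac{C\sqrt{\hat L}}{S}.
\]
For short cycles $S^2\eps\le1$, so Markov's bound is available. In both cases, using Lemma \ref{lem:long} for long cycles,
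\begin{equation}
\hat L\gtrsim1,\qquad 1\lesssim\hat C\lesssim C,\qquad \hat L\hat C^2\lesssim T^2C^2.
\label{eq:hat}
\end{equation}

\subsection{Removing the innermost loop}

\begin{lemma}\label{lem:peel}
Let $\mathcal O$ be a family of stacks that is closed under changes of learning rate. Suppose its range is $\lesssim C^n$ for all $C\ge2$, where $2\le n\le4p$. If the outer stack belongs to $\mathcal O$, then $1/\eps\lesssim T^2C^n$.
\end{lemma}

\begin{proof}
Let $e_*=\max_{[\eps,1]}e$. We claim that $e(\lam)\le Ke_*\hat L\lam$ on $[\eps,1]$. For short cycles this is Markov's bound, since $e(0)=0$. For long cycles, $e_*\ge e(c_0/L)\gtrsim1$. The claim then follows from Lemma \ref{lem:cycle}(a) when $L\lam\le c_0$, and it is trivial otherwise.

Let $u\in[K\hat L\eps,1]$. By continuity, $e(\lam)=e_*u$ for some $\lam\in[\eps,1]$. The claim gives $\lam\ge u/(K\hat L)$. Hence
\[
R(e_*u)\ge S\sqrt\lam/C\ge\sqrt u/(\sqrt K\hat C).
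\]
So the outer stack, with its first learning rate multiplied by $e_*$, is $\max(2,\sqrt K\hat C)$-uniform on $[K\hat L\eps,1]$. By \eqref{eq:hat}, $1/\eps\lesssim\hat L\hat C^n\lesssim T^2C^n$.
\end{proof}

A single loop has range $\lesssim C^6$ by Lemma \ref{lem:one}. By Lemma \ref{lem:peel}, each added loop multiplies the bound by $O(C^4)$. This completes the proof of Theorem \ref{thm:depth}. For reset SLA the same argument gives $1/\eps\lesssim T^2C^6$. That is the second column of the table, and also part (iii) for this variant.

For the first column, let the outer loop be EMA. If $\beta_o\le1/2$, Lemma \ref{lem:one} allows $n=2$, and so $1/\eps\lesssim C^{4+2\sg}$. Suppose $\beta_o>1/2$. The cycle matrix has determinant $\beta_o$, so uniformity at $\lam=1$ gives $S/C\lesssim\dl_o\le1$. If $S^2\eps>1$, then $1/\eps\lesssim C^2$. Otherwise $0<h_oe\le4$ on $[\eps,1]$, and Markov's bound gives $h_oe(\eps)\lesssim S^2\eps$. By Lemma \ref{lem:one},
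\[
S\sqrt\eps/C\lesssim S^2\eps/\dl_o\lesssim SC\eps.
\]
So $1/\eps\lesssim C^4$. This completes the proof of Theorem \ref{thm:sla}(i). \qed

\subsection{Carried momentum}

We show that $1/\eps\lesssim T^2C^6$, which completes parts (ii) and (iii). Let $v=\hat L\lam$ and $\rho=\rho(W)$. It suffices to find $d>0$, independent of $\lam$, such that
\begin{equation}
1-\rho\lesssim\min(d+v,\ v/d)\qquad\text{for }\hat L\eps\le v\le c.
\label{eq:shape}
\end{equation}
Indeed, uniformity gives $1-\rho\gtrsim\sqrt v/\hat C$ in this range. By \eqref{eq:hat}, the range contains $v=c'\hat C^{-2}$ for a small constant $c'$. That point gives $d\gtrsim\hat C^{-2}$. The point $v=\hat L\eps$ then gives $1/\eps\lesssim\hat L\hat C^6\lesssim T^2C^6$.

The numbers $s_i$ are closed under conjugation and satisfy $\re s_i\ge1-\rho>0$ and $|s_i|\le2$. Hence $A,B,D$ are positive and bounded on $[\eps,1]$, and
\begin{equation}
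(1-\rho)A\le2B,\qquad(1-\rho)B\le3D,\qquad D\le AB.
\label{eq:routh}
\end{equation}
The first inequality is clear for real roots. For $s_{2,3}=u\pm iu'$ it follows from $B\ge u(2s_1+u)$. The second follows from $B/D=\sum_i1/s_i$, and the third from $AB-D=\prod_{i<j}(s_i+s_j)$.

Let $g_0=1-\beta^S$. For $v\le c$ we have
\begin{equation}
A=\dl_o+g_0+O(v),\qquad B=\dl_og_0+O(v),\qquad D=O(v).
\label{eq:near}
\end{equation}
For short cycles this is Markov's bound. For long cycles it follows from Lemma \ref{lem:cycle}(a), because $D\le8$ and $E\asymp1$ at $\lam=c_0/L$ give $h_o\lesssim1$. Let $c_2$ be a small absolute constant.

\emph{Case 1: $\dl_o+g_0\ge c_2$.} This includes all long cycles, since they have $S\dl\ge1$. Take $d=\dl_og_0$. For small $v$ we have $A\gtrsim1$, so $1-\rho\lesssim B\lesssim d+v$. If $v\le cd$, then $B\gtrsim d$ and $1-\rho\le3D/B\lesssim v/d$. For $v>cd$ that bound is trivial.

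\emph{Case 2: $\dl_o+g_0<c_2$.} The cycle is short, and $\beta_o,\beta^S\ge1/2$. By \eqref{eq:ABD}, both $g+(a/h_o)h_oe$ and $\dl_og+h_oe$ are bounded on $[\eps,1]$. This linear system for $(g,h_oe)$ has determinant $\beta_o^{1+\sg_o}\ge1/4$. So $g$ is bounded, and Markov's bound gives $g=g_0+O(v)$ on $[0,1]$.

If $S\ge2$, the derivative bound in Lemma \ref{lem:cycle}(a) now gives $h\lesssim1$. Hence $e\asymp E\asymp L\lam$ for $v\le c$. This also holds for $S=1$, where $e=(1+\sg\beta)y$ and $E=y$. Therefore
\[
A=\dl_o+g+O(D),\qquad B=\dl_og+O(D).
\]
By \eqref{eq:near}, $A$ and $B$ are small. Since $D\le AB$, the error terms can be absorbed. This gives $B\asymp\dl_og$, so $g>0$, and $A\asymp\dl_o+g$. Then \eqref{eq:routh} gives $1-\rho\lesssim g\lesssim g_0+v$.

At $v=c$ we have $D\le AB\lesssim\dl_o$. Since $D\asymp h_oL\lam$, it follows that $D\lesssim\dl_ov$ for all $v\le c$. For $v\le cg_0$ we obtain $1-\rho\le3D/B\lesssim v/g_0$. Thus \eqref{eq:shape} holds with $d=g_0$. \qed

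\section{Time-invariant optimizers}\label{app:lti}

We prove Theorem \ref{thm:lti}. By \eqref{eq:profile}, after enlarging $G$ by a constant factor we may assume that $\log G\ge8$ and $r\ge\Psi/G$ on $[\eps,1]$, where $\eps=\dl^4$. In particular,
\begin{equation}
r\ge\dl^2/G\ \text{ on }[\eps,1],\qquad r\ge1/(4G)\ \text{ on }[1/4,1],\qquad r(\dl^2)\ge\dl/G.
\label{eq:three}
\end{equation}
Put $\tau=G\log G$. Suppose for a contradiction that $G\tau\dl$ is below a sufficiently small absolute constant.

Let $\varphi=-1/b$. By \eqref{eq:lti},
\[
\sum_tz_tw^t=\frac{z_0\,\varphi(w)}{(1-w)(\varphi(w)-\lam)}.
\]
We have $\varphi(0)=\infty$, and convergence forces $\varphi(1)=0$. Every solution of $\varphi(w)=\lam>0$ is a pole of this series, so it satisfies $\log|w|\ge r(\lam)$. Define
\[
Q(s)=\frac{\varphi(w)-\eps}{\varphi(w)-1},\qquad w=e^s.
\]
Then $Q(0)=\eps$, and $Q$ takes the value $1$ at $w=0$.

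We use the Schwarz--Pick lemma in the following form. Let $P$ be holomorphic with $\re P>0$ on a disc or half-plane, and let $P(s_0)$ be real. At pseudo-hyperbolic distance $u$ from $s_0$,
\[
\frac{1-u}{1+u}\le\frac{|P|}{P(s_0)}\le\frac{1+u}{1-u}.
\]
On a half-plane, $|P'(s_0)|$ is also at most $P(s_0)$ divided by the distance from $s_0$ to the boundary.

\emph{Step 1: omitted values.} On $|w|<e^{1/(4G)}$, the function $\varphi$ omits $[1/4,1]$. So $Q$ is holomorphic there and omits $(-\infty,-1/3]$. Applying Schwarz--Pick to $\sqrt{Q+1/3}$ at $w=0$ gives
\begin{equation}
|Q(s)|\lesssim G^2\qquad\text{for }\re s\le1/(8G).
\label{eq:right}
\end{equation}
On $|w|<e^{\dl^2/G}$, the function $Q$ omits $(-\infty,0]$, so $P=\sqrt Q$ has positive real part. The derivative bound gives $|P'(0)|\le G$, and hence $|Q'(0)|\le2G\dl^2$. Comparison with $w=0$ gives $Q_*\equiv Q(-1/\tau)\gtrsim\tau^{-2}$.

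Let $H(x)=Q(x/\tau)/Q_*$. Schwarz--Pick on the left half-plane, at $x=-1$, gives
\begin{equation}
|H(x)|\le(1+|x|)^4\quad(\re x=-1),\qquad H(-x)\ge x^2/16\quad(0<x\le1).
\label{eq:left}
\end{equation}

\emph{Step 2: $H$ is nearly quadratic.} Apply the three lines theorem to $H(x)/(x+2)^4$ on the strip $-1\le\re x\le(\log G)/8$. This function is bounded on the strip. It is $O(1)$ on the left edge by \eqref{eq:left}, and $O(G^6)$ on the right edge by \eqref{eq:right}. For $|x|\le1$ we obtain $|H(x)|\lesssim(G^6)^{16/\log G}\lesssim1$. Hence
\[
H(x)=H_0+H_1x+H_2x^2+O(|x|^3),\qquad H_0=\frac{\dl^4}{Q_*},\qquad|H_1|\le\frac{2G\dl^2}{\tau Q_*}\lesssim G\tau\dl^2,
\]
with real coefficients. Both $H_0$ and $H_1$ are small. The second bound in \eqref{eq:left}, at a small fixed $x$, gives $H_2\asymp1$.

\emph{Step 3: a slow root.} The equation $\varphi(e^{x/\tau})=\dl^2$ reads
\[
H_2x^2+Y^2+H_1x+O(|x|^3)=0,\qquad Y^2\equiv H_0+\frac{\dl^2-\eps}{(1-\dl^2)Q_*}\asymp\frac{\dl^2}{Q_*}.
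\]
Both $Y\lesssim\tau\dl$ and $|H_1|/Y\lesssim G\dl$ are small. Consider the circle with center $x_*=iY/\sqrt{H_2}$ and radius $\varrho=K(|H_1|+Y^2)\le|x_*|$. On this circle $|H_2x^2+Y^2|\ge H_2\varrho|x_*|$, while the other terms are $O(|x_*|(|H_1|+Y^2))$. For a large absolute $K$, Rouch\'e's theorem gives a root with $\re x\le\varrho$. Therefore
\[
r(\dl^2)\le\varrho/\tau\lesssim G\dl^2+\tau\dl^2\lesssim\tau\dl^2.
\]
With \eqref{eq:three} this gives $G\tau\dl\gtrsim1$, a contradiction. So $G^2\log G\gtrsim1/\dl\asymp S$. \qed

\end{document}
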